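# Exact Limits of Geometry-Independent Differential Privacy on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\mathbb R^d$, Gaussian noise of scale $\sigma$ costs an error of about $\sigma\sqrt d$, and enough noise buys any level of privacy. We determine what remains of this trade-off when only the dimension $d$ of a manifold and a bound $\mathrm{Ric}\ge-(d-1)\kappa^2$ are prescribed. For every real $N>d$, we show that Brownian motion stopped at an explicit random time has the $f$-DP guarantee of one-dimensional noise with density proportional to $\operatorname{sech}^{N-1}(\kappa s)$. Its expected error is at most $\kappa^{-1}\mathbb E\operatorname{arsinh}(\chi_d/\chi_{N-d})$. Over compact manifolds this value is exactly minimax among all mechanisms, and for $N\le d$ the minimax error is infinite. Sharp feasibility thresholds follow for pure, Gaussian and approximate privacy. Under Gaussian privacy in high dimension, the Euclidean error becomes $\kappa^{-1}\operatorname{artanh}(\kappa\sigma\sqrt d)$. We also find the exact privacy floor of affine-equivariant mechanisms for covariance matrices: each reveals as much as the nested spans of Gaussian samples drawn from the true covariance. Finally, access to the whole dataset does not remove the dependence on curvature, even under approximate privacy.

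## 1 Introduction

### 1.1 Setting and motivation

Subspaces, orthonormal frames and covariance matrices are points of Riemannian manifolds, and they are often computed from sensitive records. Pautrel et al. (2026) train such parameters by federated learning on compact submanifolds, with a privacy guarantee that is the same on every manifold. They perturb gradients, so the geometry acts as post-processing and appears only in the accuracy bound.

Their conclusion names three matters outside this argument: the affine-invariant metric on symmetric positive definite (SPD) matrices, the statistics of Riemannian batch normalisation, and accounting for the models that clients actually submit. These lead to a basic task, the private release of a *point* of the manifold.

We ask whether privacy and accuracy can both be independent of the geometry for this task. Some restriction on curvature is needed, and we impose only a lower bound on the Ricci curvature. The question then has an exact answer. One mechanism works on all these manifolds down to an explicit privacy level, and below that level no uniform error bound exists.

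### 1.2 Related work

Reimherr et al. (2021) introduced the Riemannian Laplace mechanism, whose general analysis pays a factor of two for the normalising constant. Jiang et al. (2023) obtained Gaussian differential privacy (GDP) from a Riemannian Gaussian law. The closest work is Chang et al. (2026), who analyse Brownian motion at a fixed time. In negative curvature, their privacy bound does not tend to zero as the time grows. That is a limit of one bound for one mechanism, and it leaves open what other mechanisms can do.

These mechanisms commute with isometries. The Gaussian sampling mechanism of Alabi et al. (2023) likewise commutes with linear changes of coordinates. Wrapped Gaussians (see Jiang et al., 2026) give up this symmetry, and their accuracy depends on the position of a public base point.

| Mechanism | Privacy | Exact minimax error under a Ricci bound | Sharp feasibility threshold |
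|---|---|---|---|
| Laplace (Reimherr et al., 2021) | pure | no | no |
| Gaussian (Jiang et al., 2023) | GDP, implicit calibration | no | no |
| Heat (Chang et al., 2026) | Rényi | no | no |
| **This paper** | **explicit $f$-DP, both pure and GDP** | **yes** | **yes** |

Our proofs draw on several earlier ideas. Bakry and Ledoux (1996) bound the gradient of a semigroup through the Gaussian distribution function, without using the dimension. Gradient comparison with a one-dimensional model is due to Kröger (1992) and Bakry and Qian (2000). Our limiting case $N=d$ corresponds to the Schwarz lemma for hyperbolic-harmonic functions (Burgeth, 1992).

The measures behind our privacy floors are those of the Furstenberg (1963) boundary. Related extremal properties appear in Besson et al. (1995) and Sayag and Shalom (2022). Our averaging over compact quotients resembles the argument of Willett (2011) for graphs of large girth. In hyperbolic space, the necessary condition for pure privacy is an instance of packing (Hardt and Talwar, 2010).

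### 1.3 Contributions

We prove four results.

- **A comparison theorem for privacy.** A single mechanism is at least as private and at least as accurate on every complete manifold with $\mathrm{Ric}\ge-(d-1)\kappa^2$ as it is on hyperbolic space (Theorems 5 and 6). The main new ingredient is a sharp gradient estimate for resolvents.
- **The exact minimax error.** Over compact manifolds, no mechanism with the same guarantee has a smaller worst-case expected error. We also locate the budgets at which a uniform error bound becomes impossible (Theorems 6 and 7, Corollaries 8 and 9).
- **The exact floor for covariance matrices.** We determine the best trade-off curve that affine-equivariant mechanisms can approach (Theorem 10).
- **Lower bounds for arbitrary algorithms.** Averaging points of diameter $D$ with a geometry-independent error needs $\Omega(\log^*(\kappa D))$ records under approximate privacy (Theorem 11).

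Section 2 gives the background and Section 3 the mechanism. Sections 4 and 5 analyse privacy and accuracy. Sections 6 and 7 treat covariance matrices and general algorithms.

## 2 Background

### 2.1 Riemannian geometry

Throughout, $\mathcal M$ is a complete connected Riemannian manifold without boundary, of dimension $d\ge2$, with distance $\rho$. We assume
$$\mathrm{Ric}\ge-(d-1)\kappa^2,\qquad\kappa>0. \tag{1}$$
The model space is hyperbolic space $\mathbb H^d$ of curvature $-\kappa^2$. In the proofs we rescale so that $\kappa=1$, except for SPD matrices.

Let $\mathcal L$ be the Laplace–Beltrami operator, $B_t$ the Brownian motion it generates, and $P_t$ its semigroup. We use five classical facts.

- **(F1) Bochner's formula.** For smooth $\psi$,
$$\tfrac12\mathcal L|\nabla\psi|^2=|\mathrm{Hess}\,\psi|^2+\langle\nabla\psi,\nabla\mathcal L\psi\rangle+\mathrm{Ric}(\nabla\psi,\nabla\psi).$$
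- **(F2) Smoothing** (Bakry et al., 2014). Under (1), $B_t$ does not explode, $P_t$ is symmetric, and $\|\nabla P_tv\|_\infty\le C\max(1,t^{-1/2})\|v\|_\infty$.
- **(F3) Maximum principle** (Yau, 1975). Under (1), every smooth function $g$ bounded above has a sequence of points along which $g\to\sup g$, $|\nabla g|\to0$ and $\limsup\mathcal Lg\le0$.
- **(F4) Radial comparison** (Hsu, 2002, Section 3.5). Under (1), $\rho(B_0,B_t)$ is stochastically at most its counterpart on $\mathbb H^d$.
- **(F5) Large quotients.** In every dimension, $\mathbb H^d$ has compact quotient manifolds of arbitrarily large injectivity radius. This follows from Borel (1963) and the residual finiteness of finitely generated linear groups.

The normalised resolvent is $\mathcal R_\lambda=\lambda\int_0^\infty e^{-\lambda t}P_t\,dt$. If $v$ is smooth and bounded, then $u=\mathcal R_\lambda v$ is smooth, lies between $\inf v$ and $\sup v$, and solves $\mathcal Lu=\lambda(u-v)$. By (F2), its gradient is bounded.

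### 2.2 Differential privacy

We use the $f$-DP framework of Dong et al. (2022). A test is a measurable function $\phi$ with values in $[0,1]$, and $P\phi$ denotes its mean under $P$. The trade-off function of two laws is
$$\mathcal T(P,P')(\alpha)=\inf\{1-P'\phi:\ P\phi\le\alpha\}.$$
It is convex and continuous, and post-processing can only increase it. The curve of $\mu$-GDP is $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$, where $\Phi$ is the standard normal distribution function.

A *mechanism* is a Markov kernel $Q$ from $\mathcal M$ to itself. Given the value $x$ of a statistic, it releases $Z\sim Q_x$. Its error is
$$\mathrm{err}(Q)=\sup_x\int\rho(x,z)\,Q_x(dz).$$
It is *equivariant* if $Q_{hx}=h_*Q_x$ for every isometry $h$.

**Definition 1 (Privacy profile).** A profile is a family $\mathbf f=(f_r)_{r>0}$ of trade-off functions. A mechanism is $\mathbf f$-private if $\mathcal T(Q_x,Q_y)\ge f_{\rho(x,y)}$ for all $x\ne y$.

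The usual requirement of $f$-DP at sensitivity $\Delta$ takes $f_r=f$ for $r\le\Delta$ and $f_r=0$ beyond. Euclidean Gaussian noise of scale $\sigma$ has the profile $\mathbf G_\sigma=(G_{r/\sigma})_{r>0}$.

**Definition 2 (Geometry-independent error).** Set
$$\mathcal E(\mathbf f)=\sup_{\mathcal M}\ \inf\{\mathrm{err}(Q):Q\text{ is }\mathbf f\text{-private on }\mathcal M\},$$
where $\mathcal M$ ranges over the compact $d$-manifolds satisfying (1).

The mechanism may be tailored to $\mathcal M$ and need not be equivariant. By Nash's theorem, each such manifold is a compact Euclidean submanifold with the induced metric, as in Pautrel et al. (2026). Lower bounds on $\mathcal E$ therefore also cover adding ambient noise and projecting back, with error measured by $\rho$.

### 2.3 Existing approach and its limitations

Put $K=(d-1)\kappa^2$. Chang et al. (2026) show that releasing $B_t$ has Rényi loss of order $\alpha$ at most
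$$\frac{\alpha K\Delta^2}{2(1-e^{-2Kt})}. \tag{2}$$
This bound leaves three gaps.

1. **No lower bound.** It does not say whether another mechanism can approach perfect privacy with controlled error.
2. **No exact constant.** Its limit $\alpha K\Delta^2/2$ can be beaten in every dimension.
3. **No pure guarantee.** It grows without bound in $\alpha$.

## 3 Brownian Motion with a Random Clock

### 3.1 The reference noise

For real $N>1$, let $p_N$ be the probability density on $\mathbb R$ proportional to $\operatorname{sech}^{N-1}s$, and let $F_N$ be its distribution function. Since $p_N$ is log-concave, the trade-off function for a shift by $r$ is
$$S_{N,r}(\alpha)=F_N\big(F_N^{-1}(1-\alpha)-r\big).$$
We write $\mathbf S_N=(S_{N,\kappa r})_{r>0}$. By the symmetry of $p_N$, a mechanism is $\mathbf S_N$-private exactly when, for every test $\phi$ and all $x,y$,
$$Q_y\phi\le F_N\big(F_N^{-1}(Q_x\phi)+\kappa\rho(x,y)\big). \tag{3}$$

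Let $\chi_k$ denote a chi variable with $k>0$ degrees of freedom. Its mean is
$$m_k=\sqrt2\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}.$$
This is increasing in $k$, less than $\sqrt k$, and asymptotic to $\sqrt k$. A beta integral gives $p_N(0)=m_{N-1}/\sqrt{2\pi}$.

**Lemma 3 (Reference noise).**

(a) The following identities hold:
$$p_N'=-(N-1)\tanh\cdot\,p_N,\qquad p_{N+2}=\frac N{N-1}\operatorname{sech}^2\cdot\,p_N,\qquad F_{N+2}=F_N+\frac{\tanh\cdot\,p_N}{N-1}.$$

(b) The least $\varepsilon$ for which $S_{N,r}$ implies $\varepsilon$-DP is $(N-1)r$.

(c) The least $\mu$ with $S_{N,r}\ge G_\mu$ is $\mu_N(r):=2\Phi^{-1}(F_N(r/2))$. Moreover, $\mu_N(r)\le m_{N-1}r$.

The proof is in Appendix A.

### 3.2 Algorithm

**Algorithm 1.** *Input:* a point $x\in\mathcal M$ and a real number $N>d$.

1. Set $\lambda_j=\kappa^2(N+2j-d)(N+2j-1)$ for $j\ge0$.
2. Draw independent standard exponential variables $E_j$, and set $\tau=\sum_{j\ge0}E_j/\lambda_j$.
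3. Run an independent Brownian motion from $x$ and release $B_\tau$. Keep $\tau$ secret.

The time $\tau$ has finite mean, and its law depends only on $(d,\kappa,N)$. The mechanism is equivariant. It needs no base point, embedding or normalising constant.

## 4 Privacy Analysis

The mechanism is an infinite product of resolvents. We show that each factor lowers the index of the reference noise by two.

### 4.1 One resolvent step

Take $\kappa=1$. Let $\mathcal C_N$ be the set of smooth functions $u$ on $\mathcal M$ with $0<\inf u\le\sup u<1$ and $|\nabla F_N^{-1}(u)|\le1$. The last condition reads
$$|\nabla u|\le I_N(u),\qquad I_N:=p_N\circ F_N^{-1}.$$
The function $I_N$ is concave, because $I_N'(F_N(s))=-(N-1)\tanh s$.

**Lemma 4 (Resolvent step).** Let $N>d$ and $\lambda=(N-d)(N-1)$. If $v\in\mathcal C_{N+2}$, then $\mathcal R_\lambda v\in\mathcal C_N$.

*Proof.* Put $u=\mathcal R_\lambda v$ and $a=N-d$, and define
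$$\psi=F_N^{-1}(u),\qquad g=|\nabla\psi|^2,\qquad t=\tanh\psi,\qquad W=\frac{(N-1)(v-u)}{p_N(\psi)}.$$
These functions are smooth and bounded. We must show that $g\le1$. The chain rule turns $\mathcal Lu=\lambda(u-v)$ into
$$\mathcal L\psi=(N-1)tg-aW. \tag{4}$$

*The source term.* Bound the concave function $I_{N+2}$ by its tangent at $F_{N+2}(\psi)$:
$$|\nabla v|\le I_{N+2}(v)\le p_{N+2}(\psi)-(N+1)\,t\,\big(v-F_{N+2}(\psi)\big).$$
By Lemma 3(a), $v-F_{N+2}(\psi)=p_N(\psi)(W-t)/(N-1)$. Hence
$$\frac{(N-1)|\nabla v|}{p_N(\psi)}\le N(1-t^2)-(N+1)t(W-t)=N+t^2-(N+1)tW.$$
Differentiating $W$ gives
$$\nabla W=(N-1)\Big(\frac{\nabla v}{p_N(\psi)}-\nabla\psi+tW\nabla\psi\Big).$$
From now on, work at a point where $g\ge1$, so that $|\nabla\psi|\le g$. The last two displays give
$$\langle\nabla\psi,\nabla W\rangle\le g\,(1+t^2-2tW).$$
Differentiating (4), we obtain
$$\langle\nabla\psi,\nabla\mathcal L\psi\rangle\ge(N-1)(1-t^2)g^2+(N-1)t\langle\nabla\psi,\nabla g\rangle-ag(1+t^2-2tW). \tag{5}$$

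*The Hessian term.* Let $e=\nabla\psi/|\nabla\psi|$. Then $\mathrm{Hess}\,\psi(e,e)=\langle\nabla\psi,\nabla g\rangle/(2g)$. Expand the inequality
$$\big|\mathrm{Hess}\,\psi-tg\,(\mathrm{Id}-e\otimes e)\big|^2\ge0$$
and use (4). This gives
$$|\mathrm{Hess}\,\psi|^2\ge2(N-1)t^2g^2-2atWg-t\langle\nabla\psi,\nabla g\rangle-(d-1)t^2g^2. \tag{6}$$

*Conclusion.* Insert (5), (6) and $\mathrm{Ric}(\nabla\psi,\nabla\psi)\ge-(d-1)g$ into (F1). The terms containing $W$ cancel. Wherever $g\ge1$, what remains is
$$\tfrac12\mathcal Lg\ge(N-2)\,t\,\langle\nabla\psi,\nabla g\rangle+(N-1+at^2)\,g\,(g-1).$$
Suppose that $g^*=\sup g>1$. Along the sequence from (F3), this inequality gives $0\ge(N-1)g^*(g^*-1)$, a contradiction. ∎

### 4.2 The guarantee

**Theorem 5 (Privacy comparison).** On every complete manifold satisfying (1), Algorithm 1 is $\mathbf S_N$-private.

*Proof.* First let $\phi$ be smooth, constant outside a compact set, and valued in $[\eta,1-\eta]$ for some $\eta>0$. By concavity, $I_{N+2k}\ge2\eta\,p_{N+2k}(0)$ on this interval. This bound tends to infinity with $k$, so $\phi\in\mathcal C_{N+2k}$ for all large $k$.

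Applying Lemma 4 $k$ times gives
$$u_k:=\mathcal R_{\lambda_0}\cdots\mathcal R_{\lambda_{k-1}}\phi\in\mathcal C_N.$$
Thus $F_N^{-1}(u_k)$ is $1$-Lipschitz. We also have $u_k(x)=\mathbb E_x\phi(B_{\tau_k})$, where $\tau_k=\sum_{j<k}E_j/\lambda_j$ increases to $\tau$. Hence $u_k(x)\to Q_x\phi$, and (3) holds for $\phi$.

Such functions approximate every test in $L^1(Q_x+Q_y)$. Both sides of (3) are continuous under this approximation. ∎

### 4.3 Interpreting the guarantee

By Lemma 3, a release at sensitivity $\Delta$ is simultaneously
$$(N-1)\kappa\Delta\text{-DP}\qquad\text{and}\qquad m_{N-1}\kappa\Delta\text{-GDP}.$$
As $N\downarrow d$, the resulting Rényi bound tends to $\alpha m_{d-1}^2\kappa^2\Delta^2/2$. This is strictly below the limit of (2), with ratio $2/\pi$ on surfaces.

If $\mathrm{Ric}\ge0$, as on spheres and Grassmann manifolds, every $\kappa>0$ is allowed. Letting $\kappa\to0$ with $N=(\kappa\sigma)^{-2}$ recovers the Gaussian profile $\mathbf G_\sigma$.

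## 5 Accuracy Analysis

### 5.1 Main results

For $N>d$, define $R_N=\operatorname{arsinh}(\chi_d/\chi_{N-d})$, with independent chi variables.

**Theorem 6 (Exact minimax error).**

(a) On every complete manifold satisfying (1), the distance between the input and the output of Algorithm 1 is stochastically at most $R_N/\kappa$.

(b) For every $d\ge2$ and $\kappa>0$,
$$\mathcal E(\mathbf S_N)=\begin{cases}\kappa^{-1}\,\mathbb E\operatorname{arsinh}(\chi_d/\chi_{N-d}),&N>d,\\ \infty,&1<N\le d.\end{cases}$$

The limiting curve $S_{d,\kappa r}$ constrains every other privacy requirement as well.

**Theorem 7 (Privacy floor).** Every equivariant mechanism on $\mathbb H^d$, whatever its error, satisfies
$$\mathcal T(Q_x,Q_y)\le S_{d,\kappa\rho(x,y)}.$$
If $f_r(\alpha)>S_{d,\kappa r}(\alpha)$ for some $r$ and $\alpha$, then $\mathcal E(\mathbf f)=\infty$.

**Corollary 8 (Sharp thresholds).** Fix a sensitivity $\Delta$. For each guarantee below, $\mathcal E$ is finite strictly above the threshold and infinite strictly below it.

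| Guarantee | Threshold |
|---|---|
| $\varepsilon$-DP | $\varepsilon^*=(d-1)\kappa\Delta$ |
| $\mu$-GDP | $\mu^*=2\Phi^{-1}\big(F_d(\kappa\Delta/2)\big)$ |
| $(\varepsilon,\delta)$-DP, with $\varepsilon$ fixed | $\delta^*=\int\big(p_d(s-\kappa\Delta)-e^\varepsilon p_d(s)\big)_+\,ds$ |

*Proof.* Each entry is the least parameter whose guarantee is implied by $S_{d,\kappa\Delta}$. Below it, apply Theorem 7. The same entry with $N$ in place of $d$ is continuous in $N$, and $S_{N,r}$ decreases in $r$. Above the threshold, Theorems 5 and 6(a) therefore apply with some $N>d$. ∎

**Corollary 9 (Gaussian profile).** Put $\theta=\kappa\sigma m_{d-1}$. Then $\mathcal E(\mathbf G_\sigma)$ is finite if and only if $\theta<1$. In that case,
$$\operatorname{artanh}\theta\ \le\ \kappa\,\mathcal E(\mathbf G_\sigma)\ \le\ \mathbb ER_N,\qquad\text{where } m_{N-1}=\frac1{\kappa\sigma}.$$
As $d\to\infty$ with $\theta$ fixed, the upper bound tends to $\operatorname{artanh}\theta$.

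**Interpretation.** For small $\theta$, the lower bound on $\mathcal E(\mathbf G_\sigma)$ is close to the Euclidean error $\sigma m_{d-1}\approx\sigma\sqrt d$. It diverges when that error reaches the curvature radius $1/\kappa$. Each compact manifold still has a private mechanism beyond this point, since a constant output is private. What fails is any error bound common to all of them.

### 5.2 Outline of the proofs

The proofs have three steps, carried out in Appendix B.

**Step 1: the model space.** On $\mathbb H^d$, Algorithm 1 has density proportional to $\cosh^{1-N}\rho(x,\cdot)$. Radial comparison then bounds its error on every manifold.

**Step 2: from compact quotients to symmetry.** We lift an arbitrary mechanism on a large quotient through a random covering map. In the limit this gives an equivariant mechanism on $\mathbb H^d$ with the same guarantees.

**Step 3: projection on a geodesic.** An equivariant mechanism projects to additive noise on a line. Privacy bounds the tails of this noise from below, and a weighted integral of those tails equals the expected error. Algorithm 1 attains every one of these tail bounds.

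## 6 Covariance Matrices

Let $p\ge2$, and give the SPD cone $\mathcal S_p^{++}$ the affine-invariant metric
$$\langle A,B\rangle_\Sigma=\operatorname{tr}(\Sigma^{-1}A\Sigma^{-1}B).$$
A mechanism is *affine-equivariant* if it commutes with $\Sigma\mapsto C\Sigma C^\top$ for every invertible $C$. For EEG covariances, this means that it commutes with linear mixing of the sensors.

Draw $X_1,\dots,X_{p-1}$ independently from $\mathcal N(0,\Sigma)$. Let $\nu_\Sigma$ be the law of the flag $V=(V_1\subset\dots\subset V_{p-1})$, where $V_j=\operatorname{span}(X_1,\dots,X_j)$.

**Theorem 10 (Affine-equivariant floor).**

(a) From the output of any affine-equivariant mechanism at input $\Sigma$, an observer can draw an exact sample of $\nu_\Sigma$. Hence $\mathcal T(Q_\Sigma,Q_{\Sigma'})\le\mathcal T(\nu_\Sigma,\nu_{\Sigma'})$.

(b) For all $\Delta,\eta>0$, some affine-equivariant mechanism of finite error satisfies $\mathcal T(Q_\Sigma,Q_{\Sigma'})\ge\mathcal T(\nu_\Sigma,\nu_{\Sigma'})-\eta$ whenever $\rho(\Sigma,\Sigma')\le\Delta$.

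(c) Affine-equivariant $\varepsilon$-DP at sensitivity $\Delta$ requires $\varepsilon\ge\Delta\sqrt{p(p^2-1)/12}$.

(d) An affine-equivariant $\mathbf G_\sigma$-private mechanism exists if $\sigma^2\le4/p$. None exists if $\sigma^2>6(p+2)/(p(p+1))$.

The proof is in Appendix C. With $p=64$ channels, pure privacy needs $\varepsilon>147\Delta$, and the supremum of attainable Gaussian noise scales lies between $0.25$ and $0.31$. These limits hold however much noise is added.

## 7 Algorithms That See the Whole Dataset

An algorithm may use more than the value of one statistic. Consider datasets $(x_1,\dots,x_n)\in\mathcal M^n$ of diameter at most $D$, with $n\ge2$. We require privacy only between such datasets that differ in one record.

Measure the error by the worst-case value of $\mathbb E\rho(x_1,Z)$. Up to an additive $D$, this is the error for any average lying within $D$ of $x_1$. Call a privacy budget *feasible* if the best error is bounded uniformly over the compact manifolds satisfying (1).

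On manifolds with $\mathrm{Ric}\ge0$, two records give a uniform bound at every positive budget. It suffices to apply Algorithm 1 to $x_1$, which has sensitivity at most $2D$, with a small enough $\kappa$. Negative curvature changes this.

**Theorem 11 (Arbitrary algorithms).**

(a) Feasibility under $\varepsilon$-DP requires $n\varepsilon\ge(d-1)\kappa D$. Under $\mu$-GDP it requires $n\mu\ge\mu_d(\kappa D)$.

(b) There is a universal $c>0$ with the following property. If $\kappa D$ is large enough in terms of $d$, feasibility under $\big(1/5,\,1/(100n^2)\big)$-DP requires $n\ge c\log^*(\kappa D)$.

Here $\log^*$ is the iterated logarithm. The proof, in Appendix D, shows that every equivariant private algorithm on $\mathbb H^d$ solves an interior point problem, even when no accuracy is asked of it.

## 8 Conclusion

Under a Ricci lower bound, large compact hyperbolic manifolds are the hardest case for releasing a point privately. Randomly stopped Brownian motion attains the exact minimax error for the profiles $\mathbf S_N$. It also reaches every budget above the thresholds for pure, Gaussian and approximate privacy. On hyperbolic space and on covariance matrices, symmetry alone imposes a privacy floor.

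The results have three limits. The exact statements concern mechanisms that receive a point lying anywhere on the manifold. They do not restrict gradient perturbation at a public iterate, as in Pautrel et al. (2026). Algorithm 1 assumes exact Brownian motion, so a discretisation needs its own accounting. Finally, the bounds of Corollary 9 do not coincide in fixed dimension, and we give no upper bound matching Theorem 11(b).

Two questions remain. The exact minimax error under pure privacy is open above its threshold. So is an exact counterpart of Theorem 6 under a positive Ricci lower bound.

## Broader Impact Statement

These results show that adding more noise need not make a symmetric mechanism meet a target privacy level. Practitioners who release manifold-valued statistics should check that their budget lies above the relevant floor.

## A Proof of Lemma 3

**(a)** The first identity is immediate. The function $F_N+\tanh\cdot\,p_N/(N-1)$ has limits $0$ and $1$, and its derivative is $\frac N{N-1}\operatorname{sech}^2\cdot\,p_N$. This derivative is therefore a probability density proportional to $\operatorname{sech}^{N+1}$, which proves the other two identities.

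**(b)** We have $|(\log p_N)'|=(N-1)|\tanh|$. The supremum of the absolute log-likelihood ratio for a shift by $r$ is thus $(N-1)r$.

**(c)** Let $h=\Phi^{-1}\circ F_N$. This function is odd and increasing, with $h'(0)=m_{N-1}$. The inequality $S_{N,r}\ge G_\mu$ holds exactly when $h(s+r)-h(s)\le\mu$ for all $s$. It suffices to show that $h$ is concave on $[0,\infty)$, because the largest increment is then $2h(r/2)\le h'(0)r$.

Differentiating $\Phi'(h)h'=p_N$ gives
$$w:=\frac{h''}{h'}=hh'-(N-1)\tanh,\qquad w'=h'^2-(N-1)\operatorname{sech}^2+hh'w.$$
We have $w(0)=0$. Suppose that $w>0$ on a maximal interval $(s_1,s_2)\subset(0,\infty)$. Then $w(s_1)=0$ and $w'(s_1)\ge0$, so $h'^2\ge(N-1)\operatorname{sech}^2$ at $s_1$.

On the interval, $h'$ increases and $\operatorname{sech}$ decreases, so $w'>0$. Hence $s_2=\infty$, and $h$ grows at least linearly. The tail $1-F_N$ would then have Gaussian decay, whereas it is of order $e^{-(N-1)s}$. This contradiction proves concavity. ∎

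## B Proofs for the accuracy analysis

We take $\kappa=1$.

### Step 1: the model space

**Proof of Theorem 6(a).** Fix $o\in\mathbb H^d$. For $N>d$, let $q_N$ be the probability density proportional to $\cosh^{1-N}\rho(o,\cdot)$. Its radial density is proportional to $\sinh^{d-1}r\,\cosh^{1-N}r$. Substituting $y=\sinh r$ gives $y^{d-1}(1+y^2)^{-N/2}$, which is proportional to the density of $\chi_d/\chi_{N-d}$. The radius therefore has the law of $R_N$.

The radial Laplacian is $\partial_r^2+(d-1)\coth r\,\partial_r$, so
$$\mathcal L\cosh^{1-N}=(N-1)(N-d)\cosh^{1-N}-N(N-1)\cosh^{-1-N}.$$
All these functions are bounded. By Dynkin's formula, $q_N$ is a multiple of $\mathcal R_{\lambda_0}q_{N+2}$. The multiple is one, since the resolvent preserves mass.

Iterate this identity and use symmetry. For bounded continuous $\phi$,
$$\int\phi\,q_N=\int\big(\mathcal R_{\lambda_0}\cdots\mathcal R_{\lambda_{k-1}}\phi\big)\,q_{N+2k}.$$
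By (F2), the functions in parentheses are bounded and Lipschitz uniformly in $k$. Their values at $o$ tend to $Q_o\phi$, while $q_{N+2k}$ concentrates at $o$. Thus $Q_o$ has density $q_N$.

On a general manifold, condition on $\tau$ and apply (F4). ∎

### Step 2: from compact quotients to symmetry

An equivariant mechanism on $\mathbb H^d$ moves its input by a random distance $R$ in an independent uniform direction. It is determined by the law of $R$.

**Lemma 12 (Transfer).** If $\mathcal E(\mathbf f)<b<\infty$, then $\mathbb H^d$ has an equivariant $\mathbf f$-private mechanism with $\mathbb ER\le b$.

*Proof.* Take a compact quotient $\mathcal M=\Gamma\backslash\mathbb H^d$ of injectivity radius $\iota$. Let $Q$ be an $\mathbf f$-private mechanism on it with error at most $b$.

The invariant probability measure on $\Gamma\backslash\mathrm{Isom}(\mathbb H^d)$ defines a random covering map $\varpi:\mathbb H^d\to\mathcal M$. For every isometry $h$, the map $\varpi\circ h$ has the same law as $\varpi$.

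For $x\in\mathbb H^d$ and $z\in\mathcal M$, let $\mathrm{lift}_x(z)$ be the unique preimage of $z$ at distance less than $\iota$ from $x$. If there is none, set $\mathrm{lift}_x(z)=x$. Define $\tilde Q_x$ as the law of $\mathrm{lift}_x(Z)$, where $Z\sim Q_{\varpi x}$. This mechanism is equivariant and has error at most $b$.

Let $\rho(x,y)=r<\iota$, so that $\rho(\varpi x,\varpi y)=r$. Let $Q'$ be the law of $\mathrm{lift}_x(Z)$ when $Z\sim Q_{\varpi y}$. Given $\varpi$, the map $\mathrm{lift}_x$ is a common post-processing of the two releases. Averaging over $\varpi$ and using the convexity of $f_r$ gives
$$1-Q'\phi\ge f_r(\tilde Q_x\phi)$$
for every test $\phi$.

The two lifts $\mathrm{lift}_x(Z)$ and $\mathrm{lift}_y(Z)$ agree when $\rho(\varpi y,Z)<\iota-r$. By Markov's inequality,
$$1-\tilde Q_y\phi\ge f_r(\tilde Q_x\phi)-\frac b{\iota-r}. \tag{7}$$

Let $\iota\to\infty$, using (F5). The radial laws are tight, so a subsequence converges weakly to a law with mean at most $b$. Inequality (7) passes to the limit for continuous tests. Approximation in $L^1$ extends it to all tests. ∎

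### Step 3: projection on a geodesic

Fix a unit-speed geodesic $\gamma$ in $\mathbb H^d$. Let $\mathrm{pr}(z)\in\mathbb R$ be the parameter of the point of $\gamma$ nearest to $z$.

Let $\Theta$ be the first coordinate of a uniform unit vector in $\mathbb R^d$. Its density is proportional to $(1-v^2)^{(d-3)/2}$. Substituting $v=\tanh s$ shows that $\operatorname{artanh}\Theta$ has density $p_d$. In particular, the normalising constant of the density of $\Theta$ is $p_d(0)$.

**Lemma 13 (Projected noise).** Let $Q$ be equivariant with radius $R$. Put $Y=\operatorname{artanh}(\Theta\tanh R)$, with $\Theta$ independent of $R$.

(a) If $Z\sim Q_{\gamma(s)}$, then $\mathrm{pr}(Z)$ has the law of $s+Y$.

(b) We have
$$\int_0^\infty\Pr(Y>s)\cosh^{d-1}s\,ds=\frac{p_d(0)}{d-1}\,\mathbb ER.$$

(c) If $R=R_N$, then $Y$ has density $p_N$.

*Proof.* (a) In a hyperbolic right triangle with hypotenuse $r$, the side adjacent to an angle $\vartheta$ has length $\operatorname{artanh}(\cos\vartheta\tanh r)$.

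(b) This is Crofton's formula, which we verify directly. By conditioning, assume $R=r$, and put $T=\tanh r$. The left side is $\mathbb E\int_0^{Y_+}\cosh^{d-1}s\,ds$. It vanishes at $r=0$, and its derivative in $r$ is
$$p_d(0)\int_0^1\frac{(1-T^2)\,v\,(1-v^2)^{(d-3)/2}}{(1-T^2v^2)^{(d+1)/2}}\,dv=\frac{p_d(0)}{d-1}\left[-\Big(\frac{1-v^2}{1-T^2v^2}\Big)^{(d-1)/2}\right]_{v=0}^{v=1}=\frac{p_d(0)}{d-1}.$$

(c) Use the coordinates $s=\mathrm{pr}(z)$ and $y=\rho(z,\gamma)$, together with the normal direction. Then $\cosh\rho(\gamma(0),z)=\cosh s\cosh y$, and the volume element does not depend on $s$. The density $q_N$ factorises, and its marginal in $s$ is $p_N$. ∎

The variable $Y$ is symmetric. Hence the test $\mathbf 1\{\mathrm{pr}>0\}+\frac12\mathbf 1\{\mathrm{pr}=0\}$ has mean $1/2$ under $Q_{\gamma(0)}$. Comparing with $Q_{\gamma(s)}$ shows that an $\mathbf f$-private equivariant mechanism satisfies
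$$\Pr(Y\ge s)\ge f_s(1/2)\qquad\text{for all }s>0. \tag{8}$$

**Proof of Theorem 6(b).** The upper bound follows from Theorems 5 and 6(a). For the lower bound, suppose $\mathcal E(\mathbf S_N)<b<\infty$. Lemma 12, Lemma 13(b) and (8) give
$$\frac{p_d(0)}{d-1}\,b\ge\int_0^\infty\big(1-F_N(s)\big)\cosh^{d-1}s\,ds.$$
If $N\le d$, the integral diverges, so no such $b$ exists. If $N>d$, Lemma 13(b) and (c) show that it equals $p_d(0)\,\mathbb ER_N/(d-1)$. Thus $b\ge\mathbb ER_N$. ∎

**Proof of Theorem 7.** Write $x=\gamma(0)$ and $y=\gamma(r)$. Post-process $Q$ by a step of length $L$ in a uniform direction. The result is equivariant, and its radius tends to infinity in probability as $L\to\infty$. Its projected noise therefore converges in law to $\operatorname{artanh}\Theta$, which has density $p_d$.

The two error probabilities of the test $\mathbf 1\{\mathrm{pr}>c\}$ tend to $1-F_d(c)$ and $F_d(c-r)$. By continuity,
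$$\mathcal T(Q_x,Q_y)\big(1-F_d(c)\big)\le F_d(c-r)$$
for every $c$. This is the first claim. The second follows from Lemma 12. ∎

**Proof of Corollary 9.** Let $Q$ be equivariant and $\mathbf G_\sigma$-private. By (8),
$$\Pr(|Y|<s)\le\frac{2s}{\sigma\sqrt{2\pi}}.$$
As $s\downarrow0$, the ratio $\Pr(|Y|<s\mid R)/(2s)$ tends to $p_d(0)\coth R$. Fatou's lemma gives $\mathbb E\coth R\le1/\theta$.

Since $\coth>1$, this forces $\theta<1$. Since $\coth$ is convex and decreasing, it also gives $\mathbb ER\ge\operatorname{artanh}\theta$. Lemma 12 transfers both conclusions to $\mathcal E(\mathbf G_\sigma)$.

Conversely, if $\theta<1$, the solution of $m_{N-1}=1/\sigma$ satisfies $N>d$. Theorem 5, Lemma 3(c) and Theorem 6(a) give the upper bound.

As $d\to\infty$ with $\theta$ fixed, we have $d/N\to\theta^2$. The ratio $\chi_d/\chi_{N-d}$ has bounded second moment and tends in probability to $\theta/\sqrt{1-\theta^2}$. Hence $\mathbb ER_N\to\operatorname{artanh}\theta$. ∎

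## C Proof of Theorem 10

**(a)** Given the output $Z$, draw a flag from $\nu_Z$. At input $I$, the resulting law is invariant under $O(p)$. This compact group acts transitively on flags, so the law is its unique invariant probability measure $\nu_I$. Since $C_*\nu_Z=\nu_{CZC^\top}$, equivariance gives the law $\nu_\Sigma$ at input $\Sigma$.

**(b)** Write $Z=Ue^\Lambda U^\top$, with $U$ orthogonal and $\Lambda_1>\dots>\Lambda_p$. Let $U_j$ consist of the first $j$ columns of $U$, and let $V(Z)$ be the flag of their spans. In these coordinates, the congruence-invariant measure $(\det Z)^{-(p+1)/2}dZ$ is proportional to
$$J(\Lambda)\,d\Lambda\,\nu_I(dV),\qquad J(\Lambda)=\prod_{i<j}\sinh\frac{\Lambda_i-\Lambda_j}2.$$

Define $Q_I^L$ by drawing $V\sim\nu_I$ and, independently, $\Lambda$ uniformly from the box
$$K_L=\prod_{i=1}^p[-2iL,\,-2iL+L].$$
Let $Q^L_\Sigma$ be its image under $Z\mapsto\Sigma^{1/2}Z\Sigma^{1/2}$. This mechanism is affine-equivariant and has finite error. It suffices to compare the inputs $I$ and $\Sigma$, with $\rho(I,\Sigma)\le\Delta$. All estimates below are uniform over these $\Sigma$ as $L\to\infty$.

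Let $\Lambda'$ be the ordered log-eigenvalues of $\Sigma^{-1/2}Z\Sigma^{-1/2}$. With respect to the invariant measure, the densities of $Q_I^L$ and $Q_\Sigma^L$ are the same multiple of
$$\mathbf 1_{K_L}(\Lambda)/J(\Lambda)\qquad\text{and}\qquad\mathbf 1_{K_L}(\Lambda')/J(\Lambda').$$
The min–max principle gives $|\Lambda_i'-\Lambda_i|\le\Delta$. Both laws therefore give probability $1-O(1/L)$ to the event that $\Lambda,\Lambda'\in K_L$.

On $K_L$, consecutive entries of $\Lambda$ differ by at least $L$. After normalisation, the exterior power $\wedge^je^{\Lambda/2}$ is within $e^{-L/2}$ of a rank-one projector. Taking the operator norm of $\wedge^j(\Sigma^{-1/2}Ue^{\Lambda/2})$ gives
$$\sum_{i\le j}(\Lambda_i'-\Lambda_i)=\log\det(U_j^\top\Sigma^{-1}U_j)+o(1).$$
On $K_L$ we also have $\log J(\Lambda)=\sum_i\big(\frac{p+1}2-i\big)\Lambda_i+\text{const}+o(1)$. On the event above, the likelihood ratio $J(\Lambda)/J(\Lambda')$ thus converges uniformly to
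$$\ell_\Sigma(V)=(\det\Sigma)^{-(p-1)/2}\prod_{j=1}^{p-1}\det(U_j^\top\Sigma^{-1}U_j)^{-1}. \tag{9}$$
So $Q^L_\Sigma$ is within $o(1)$ in total variation of $(\ell_\Sigma\nu_I)\otimes\mathrm{Unif}(K_L)$.

The same rank-one approximation shows that $V(\Sigma^{1/2}Z\Sigma^{1/2})$ approaches $\Sigma^{1/2}V(Z)$ when $\Lambda\in K_L$. The flag marginal of $Q^L_\Sigma$ therefore converges weakly to $\nu_\Sigma$, which proves $\ell_\Sigma\nu_I=\nu_\Sigma$.

Finally, $Q^L_I=\nu_I\otimes\mathrm{Unif}(K_L)$. A common independent factor does not change a trade-off function, so $\mathcal T(Q^L_I,Q^L_\Sigma)$ converges uniformly to $\mathcal T(\nu_I,\nu_\Sigma)$.

**(c)** Let $H=\operatorname{diag}\big(\frac{p+1}2-i\big)_{i\le p}$. It has trace zero and $\|H\|_F^2=p(p^2-1)/12$. Take $\Sigma=\exp(\Delta H/\|H\|_F)$, which is at distance $\Delta$ from $I$.

At the coordinate flag, (9) gives $\log\ell_\Sigma=\Delta\|H\|_F$. The density $\ell_\Sigma$ is continuous and $\nu_I$ has full support, so part (a) gives $\varepsilon\ge\Delta\|H\|_F$.

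**(d)** The Ricci curvature of $\mathcal S^{++}_p$ at $I$ is
$$\mathrm{Ric}(A,A)=-\frac p4\operatorname{tr}A^2+\frac14(\operatorname{tr}A)^2.$$
Thus (1) holds with $d=p(p+1)/2$ and $(d-1)\kappa^2=p/4$. If $\sigma^2\le4/p$, then $\kappa\sigma m_{d-1}<1$. Theorem 5 and Lemma 3(c) give the required mechanism, since congruences are isometries.

For the converse, let $A$ be symmetric with trace zero and $\|A\|_F=1$. By (9), the score of the family $\nu_{\exp(sA)}$ at $s=0$ is $\langle UHU^\top,A\rangle_F$, with $U$ uniform on $O(p)$.

The group $O(p)$ acts irreducibly on the symmetric matrices of trace zero, a space of dimension $(p+2)(p-1)/2$. The Fisher information is therefore
$$\frac{\|H\|_F^2}{(p+2)(p-1)/2}=\frac{p(p+1)}{6(p+2)}.$$
By part (a), $\mathbf G_\sigma$-privacy implies $\mathcal T(\nu_I,\nu_{\exp(sA)})\ge G_{s/\sigma}$. This bounds the Kullback–Leibler divergence by $s^2/(2\sigma^2)$ (Dong et al., 2022). Letting $s\to0$ shows that the Fisher information is at most $1/\sigma^2$. ∎

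## D Proof of Theorem 11

We take $\kappa=1$.

**(a)** Running the algorithm on the constant dataset $(x,\dots,x)$ defines a mechanism. If $\rho(x,y)\le D$, the two constant datasets are joined by $n$ substitutions through datasets of diameter at most $D$. By group privacy, the mechanism is $n\varepsilon$-DP or $n\mu$-GDP at sensitivity $D$. Corollary 8 gives the claim.

**(b)** We use the following theorem of Bun et al. (2015). Fix $0<\varepsilon<1/4$. Suppose an $(\varepsilon,1/(50n^2))$-DP algorithm, on every input $(t_1,\dots,t_n)\in\{1,\dots,J\}^n$, returns a point of $[\min t_i,\max t_i]$ with probability at least $3/4$. Then $n=\Omega(\log^*J)$.

*An equivariant algorithm.* Apply the construction of Lemma 12 to datasets, lifting the output at $x_1$. The first points of adjacent datasets are within $2D$ of each other. As in (7), the lift adds at most $b/(\iota-2D)$ to $\delta$, where $b$ is the uniform error bound.

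For large $\iota$, we obtain an equivariant algorithm $\mathcal A$ on datasets of diameter at most $D$ in $\mathbb H^d$. It is $(\varepsilon,\delta')$-DP with $\varepsilon=1/5$ and $\delta'=1/(50n^2)$.

*The reduction.* Use the upper half-space model, with $\gamma(s)=(0,e^s)$. Then $\mathrm{pr}(z)=\log|z|$, where $|z|$ is the Euclidean norm. Uniform laws on hyperbolic unit balls with centres at distance $s$ differ by at most $C_ds$ in total variation. Put
$$L=\log\big(10(nC_d+3)\big),\qquad J=\lfloor D/(10Ln)\rfloor.$$
If $n>\log^*D$, there is nothing to prove. Otherwise $J\ge\sqrt D$ for large $D$.

Given $t_1,\dots,t_n$, form the distinct integers $k_i=nt_i+i$. Draw $X_i$ independently and uniformly from the unit ball around $\gamma(2Lk_i)$, and let $Z=\mathcal A(X)$. Each $X_i$ depends only on $t_i$, so this procedure is $(\varepsilon,\delta')$-DP. We claim that
$$\Pr\big(\mathrm{pr}(Z)<2L\min_ik_i\big)\le\frac18. \tag{10}$$

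*Proof of the claim.* After a dilation, the lowest centre has height $1$ and all others have height at least $e^{2L}$. The probability in (10) becomes $q=\Pr(|Z|<1)$.

Let $v$ be a horizontal vector with $|v|\le e^L$. Form $X^v$ by translating only the lowest point by $v$. This moves that point by at most $2L+4$. Both $X$ and $X^v$ therefore have diameter at most $2LnJ+2L+6\le D$.

Translation by $v$ moves every other centre by at most $e^{-L}$. Hence the law of $X^v$ is within $nC_de^{-L}$ in total variation of the law of the fully translated dataset. Equivariance gives
$$\Pr\big(|\mathcal A(X^v)-v|<1\big)\ge q-nC_de^{-L}.$$
Since $X$ and $X^v$ are adjacent,
$$\Pr\big(|Z-v|<1\big)\ge e^{-\varepsilon}\big(q-nC_de^{-L}-\delta'\big).$$

Choose at least $e^L/2$ such vectors, spaced two apart on a line. The corresponding events are disjoint, so
$$q\le\delta'+(nC_d+2e^\varepsilon)e^{-L}\le\frac1{200}+\frac1{10}<\frac18.$$
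This proves (10).

*Conclusion.* Inversion in the unit sphere is an isometry that reverses $\gamma$. The same argument therefore gives $\Pr(\mathrm{pr}(Z)>2L\max_ik_i)\le1/8$.

With probability at least $3/4$, the integer $k=\lfloor\mathrm{pr}(Z)/(2L)\rfloor$ lies between $\min k_i$ and $\max k_i$. Then $\lceil k/n\rceil-1$ lies between $\min t_i$ and $\max t_i$. The theorem of Bun et al. gives $n=\Omega(\log^*J)=\Omega(\log^*D)$. ∎
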